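# Set-Limited Functions and a Cubic Law for Optimal Barrier Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** The standard complexity bound of a path-following method is governed by the parameter of a self-concordant barrier or, more generally, of a proper set-limited function. We determine the optimal parameter in both classes, up to absolute constant factors, for three families of sets. For the unit $\ell_p$-ball in $\mathbb R^n$, $1\le p<\infty$, it is $1+n|1/p-1/2|^3$. For the epigraph of $\sum_{i=1}^n\varphi(x_i)$, with any convex $\varphi:\mathbb R\to\mathbb R$, it is $1+n\delta^3$, where $\delta$ explicitly measures the deviation of $\varphi$ from a quadratic. For epigraphs of smooth strongly convex functions with condition number at most $1+\delta\le2$, the worst case is again $1+n\delta^3$. We also show that a norm whose epigraph has parameter $\kappa$ differs from the $\ell_p$-norm by a factor $\Omega((n/\kappa)^{|1/p-1/2|})$. The lower bounds come from a probabilistic invariance argument and assume no symmetry of the barrier.

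**Keywords** Convex optimization · Interior-point methods · Self-concordant barriers · Set-limited functions · Lower bounds

**Mathematics Subject Classification** 90C25 · 90C51

## 1 Introduction

**Motivation** A $\nu$-self-concordant barrier for a convex set yields a path-following method that needs $O(\sqrt\nu)$ Newton steps per digit of accuracy [12]. Nesterov [11] showed that the barrier property can be replaced by the global inequality

$$\langle\nabla F(x),y-x\rangle\le\kappa,\qquad x,y\in\operatorname{dom}F. \tag{1}$$

A self-concordant function satisfying (1) is called *proper $\kappa$-set-limited*. By using such functions on epigraphs, he obtained linearly convergent methods for unconstrained minimization. For an average of $m$ univariate losses, his parameter is of order $m$. For a quadratic function, it equals one in every dimension. This raises two questions. Which functions admit a small parameter, and does the freedom of (1) help in finding one?

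The classical lower bounds come from the facial structure of the set. A simple vertex in $\mathbb R^n$ forces $\nu\ge n$ [12], and a homogeneous cone needs a parameter equal to its rank [5]. Hildebrand [6] gave a bound in terms of cross-ratios and applied it to low-dimensional power and $p$-norm cones; see also [17]. For $\ell_p$-norms with $p\ne2$, the usual constructions have parameters of order $n$ [10, 16]. Bubeck, Cohen, Lee and Li [1] proved that, for fixed $p\neq2$, this is optimal up to logarithmic factors among *symmetric* barriers. Symmetry cannot be obtained by averaging, since an average of self-concordant functions need not be self-concordant.

In this paper, we show that the parameter is sensitive to the deviation of a set from a quadric, even if the set has no corners. The following estimates are two-sided, have absolute constants, and hold both for barriers and for proper set-limited functions.

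- For any convex $\varphi:\mathbb R\to\mathbb R$, the optimal parameter of the epigraph of $\sum_{i=1}^n\varphi(x_i)$ is of order $1+n\,\delta(\varphi)^3$. Here $\delta(\varphi)\in[0,1]$ compares the third and second differences of $\varphi$ (Theorem 4.1).
- For $1\le p<\infty$, the optimal parameter of the $\ell_p$-ball in $\mathbb R^n$, and of the cone over it, is of order $1+n|1/p-1/2|^3$ (Theorem 4.2). This removes both the symmetry assumption and the logarithmic factors from [1]. It also shows that the parameter stays bounded exactly when $|p-2|=O(n^{-1/3})$.
- Over all functions with condition number at most $1+\delta\le 2$, the largest optimal parameter of the epigraph, or of a level set, is of order $1+n\delta^3$ (Theorem 4.3). Thus, for any fixed $\delta>0$, an analytic function in this class can need a parameter of order $n$.

We also find the optimal trade-off between the parameter and the distortion in approximating an $\ell_p$-norm, with auxiliary variables allowed as in Definition 2.1 (Theorem 4.4).

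Our lower bounds concern the parameter, and hence the guarantees derived from it. They are not lower bounds on the number of iterations of a particular method. We have not optimized the constants.

The key observation is that, by (1), a function with a small parameter is uniformly close to a scaled difference of two self-concordant functions with controlled gradients. Such functions can hardly distinguish product distributions with the same first two moments. The comparison uses Lindeberg's replacement method (see [3]). Smoothing by a barrier is a known device (e.g. [9]), and related obstructions to smooth approximation in Hilbert space go back to [7, 15]. Our barriers build on Gaussian smoothing (e.g. [13]) and on the logarithmic Laplace transform used in [2, 4].

**Contents** Section 2 contains the invariance principle. In Sect. 3, we construct barriers for the epigraphs of nearly quadratic functions. In Sect. 4, we combine these results and obtain the optimal parameters.

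**Notation and Generalities** The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We write $u\asymp v$ if $cv\le u\le Cv$. The Euclidean norm is $\|\cdot\|$, the Fenchel conjugate of $f$ is $f^*$, and $u_+=\max\{u,0\}$.

A closed convex function $F\in C^3$ with open domain is *self-concordant* if

$$|D^3F(x)[h]^3|\le2\,(D^2F(x)[h]^2)^{3/2}. \tag{2}$$

It is a *$\nu$-self-concordant barrier* if also $\langle\nabla F(x),h\rangle^2\le\nu D^2F(x)[h]^2$.

Let $Q$ be a closed convex set with nonempty interior, different from the whole space. We denote by $\kappa(Q)$ and $\nu(Q)$ the infima of the parameters of proper set-limited functions and of self-concordant barriers with domain $\operatorname{int}Q$. By continuity, (1) extends to all $y\in Q$. It is known that

$$1\le\kappa(Q)\le\nu(Q)\le C\dim Q \tag{3}$$

(see [11, Sect. 2] and [12, Theorem 2.5.1]). Both quantities are affine invariant, and neither increases when we pass to an affine section meeting $\operatorname{int}Q$.

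We use three more standard facts [8, Sect. 4.1], [12, Theorem 2.4.1]. A self-concordant function whose domain contains no line has a positive definite Hessian. The conjugate of a self-concordant function with positive definite Hessian is self-concordant. Finally, if a convex function $\psi$ satisfies (2) on an interval and $r=\psi''(s_0)^{1/2}$, then on this interval

$$\frac{r^2}{(1+r|s-s_0|)^2}\le\psi''(s)\le\frac{r^2}{(1-r|s-s_0|)^2}, \tag{4}$$

where the upper bound requires $r|s-s_0|<1$.

## 2 Invariance Principle

Convex functions are often described with auxiliary variables, so we allow them from the start.

**Definition 2.1** Let $Q\subset\mathbb R^n\times\mathbb R^k$ be a closed convex set, and let $F$ be a proper $\kappa$-set-limited function with domain $\operatorname{int}Q\neq\emptyset$. Let $U$ be the projection of $\operatorname{int}Q$ onto $\mathbb R^n$, and let $\ell\in\mathbb R^k$. These objects form a *$\kappa$-representation* of $f:U\to\mathbb R$ if

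$$f(x)=\min_y\{\langle\ell,y\rangle:\ (x,y)\in Q\},\qquad x\in U,$$

and each of these problems has a nonempty bounded set of solutions.

In particular, a proper $\kappa$-set-limited function for the epigraph of a convex $f:\mathbb R^n\to\mathbb R$ gives a $\kappa$-representation. For $t>0$ and $x\in U$, put

$$\Phi_t(x)=\min_y\,[\,t\langle\ell,y\rangle+F(x,y)\,].$$

**Lemma 2.1** *The function $\Phi_t$ is convex, belongs to $C^3$, and satisfies (2) on $U$. For all $x,x'\in U$,*

$$0\le\Phi_{2t}(x)-\Phi_t(x)-tf(x)\le\kappa, \tag{5}$$

$$\langle\nabla\Phi_t(x),x'-x\rangle\le\kappa+t\,[f(x')-f(x)]. \tag{6}$$

*Proof* Fix $x\in U$. Since the solution set is nonempty and bounded, every nonzero recession direction $d$ of $\{y:(x,y)\in Q\}$ satisfies $\langle\ell,d\rangle>0$. Hence this set contains no line, and $\nabla^2_{yy}F\succ0$. By (1), the derivative of the minimized function along a ray $y_0+sd$ is at least $t\langle\ell,d\rangle-\kappa/s$, which is positive for large $s$. So the minimum is attained at a unique point $y_t(x)$.

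By the implicit function theorem, $y_t\in C^2$. Moreover,

$$\nabla F(x,y_t(x))=(\nabla\Phi_t(x),-t\ell),$$

so $\Phi_t\in C^3$. Put $z(s)=(x+sh,y_t(x+sh))$. Differentiating the identity $\nabla_yF(z(s))=-t\ell$, we get $D^2F[z',(0,d)]=0$ for every $d$. Since the first component of $z''$ is zero, it follows that

$$D^2\Phi_t[h]^2=D^2F[z']^2,\qquad D^3\Phi_t[h]^3=D^3F[z']^3.$$

This gives convexity and (2).

Now apply (1) to $(x,y_t(x))$ and $(x',y')$, where $y'$ is optimal for $x'$:

$$\langle\nabla\Phi_t(x),x'-x\rangle+t\,[\langle\ell,y_t(x)\rangle-f(x')]\le\kappa.$$

Since $\langle\ell,y_t(x)\rangle\ge f(x)$, we obtain (6). For $x'=x$, we obtain $t\langle\ell,y_t(x)\rangle\le tf(x)+\kappa$. Thus, (5) follows from

$$t\langle\ell,y_{2t}(x)\rangle\le\Phi_{2t}(x)-\Phi_t(x)\le t\langle\ell,y_t(x)\rangle.\qquad\square$$

Next, we compare two distributions in dimension one.

**Lemma 2.2** *Let a convex function $\psi$ satisfy (2) on $[-1,1]$, and put $b=\psi'(1)-\psi'(-1)$. If random variables $\xi,\eta\in[-1,1]$ have equal means and equal variances, then*

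$$|\mathbf E\psi(\xi)-\mathbf E\psi(\eta)|\le\min\{b,\,2b^{3/2}\}.$$

*Proof* Let $\mu$ be the common mean. Then $0\le\mathbf E\psi(\xi)-\psi(\mu)\le b\,\mathbf E|\xi-\mu|\le b$, and the same holds for $\eta$. This proves the first bound, and also the second one if $b\ge1/2$.

Let $b<1/2$, and let $r^2$ be the maximum of $\psi''$ on $[-1,1]$. Integrating (4) over a unit interval adjacent to the maximizer, we get $b\ge r^2/(1+r)$. Hence $r\le1$ and $r^2\le2b$. Since $|\psi'''|\le2r^3$, the function $\psi$ differs from its quadratic Taylor polynomial at zero by at most $r^3/3$. This polynomial has the same expectation for $\xi$ and $\eta$, and $2r^3/3\le2b^{3/2}$. $\square$

**Theorem 2.1** *Let $f$ have a $\kappa$-representation with $U\supset[-2,2]^n$, and let $f$ be $1$-Lipschitz in each variable on this cube. Let each of the random vectors $X,Y\in[-1,1]^n$ have independent coordinates. Assume that, for every $i$, the variables $X_i$ and $Y_i$ have equal means and equal variances, and that both take each of the values $\pm1$ with probability at least $\alpha>0$. Then*

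$$|\mathbf Ef(X)-\mathbf Ef(Y)|\le51\,(\kappa/\alpha)^{1/3}\,n^{2/3}. \tag{7}$$

*Proof* Let $x\in[-1,1]^n$ and $g=\nabla\Phi_t(x)$. Define $x'$ by adding $\operatorname{sign}g_i$ to every coordinate $x_i$ with $|g_i|>t$. Then (6) and the Lipschitz condition give

$$\sum_{i=1}^n\big(|\partial_i\Phi_t(x)|-t\big)_+\le\kappa. \tag{8}$$

For $\lambda\in[0,1]$, let $Z$ have independent coordinates, where the law of $Z_i$ is the mixture of the laws of $X_i$ and $Y_i$ with weights $1-\lambda$ and $\lambda$. We take $Z$ independent of $X$ and $Y$. Denote by $\psi_i(s)$ the value of $\Phi_t$ at $Z$ with its $i$th coordinate replaced by $s$. Then

$$\frac d{d\lambda}\mathbf E\Phi_t(Z)=\sum_{i=1}^n\mathbf E\,[\psi_i(Y_i)-\psi_i(X_i)].$$

Put

$$b_i=\psi_i'(1)-\psi_i'(-1),\qquad e_i=(|\psi_i'(1)|-t)_++(|\psi_i'(-1)|-t)_+.$$

Since $b_i\le2t+e_i$, either $b_i\le4t$ or $b_i\le2e_i$. Therefore

$$\min\{b_i,2b_i^{3/2}\}\le16t^{3/2}+2e_i.$$

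The function $\psi_i$ does not depend on $Z_i$, so $\alpha\,\mathbf Ee_i\le\mathbf E(|\partial_i\Phi_t(Z)|-t)_+$. By (8), $\sum_i\mathbf Ee_i\le\kappa/\alpha$. Applying Lemma 2.2 conditionally on $Z$ and integrating in $\lambda$, we get

$$|\mathbf E\Phi_t(X)-\mathbf E\Phi_t(Y)|\le16nt^{3/2}+2\kappa/\alpha.$$

We use this bound for $t$ and $2t$. In view of (5),

$$t\,|\mathbf Ef(X)-\mathbf Ef(Y)|\le62nt^{3/2}+5\kappa/\alpha.$$

The choice $t^{3/2}=\kappa/(8\alpha n)$ gives (7). $\square$

The Lipschitz condition alone bounds the left-hand side of (7) by $2n$. So, for fixed $\alpha$, a difference of order $n$ forces a parameter of order $n$. We shall use one particular pair of distributions, which detects the third difference

$$\Delta\varphi=\varphi(1)-3\varphi(\tfrac13)+3\varphi(-\tfrac13)-\varphi(-1).$$

**Corollary 2.1** *Let $\varphi:\mathbb R\to\mathbb R$ be convex and $M$-Lipschitz on $[-2,2]$, and let $S(x)=\sum_{i=1}^n\varphi(x_i)$. Then $\kappa(Q)\ge c\,n\,(|\Delta\varphi|/M)^3$ in each of the following cases:*

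*(a) $Q=\operatorname{epi}S$;*

*(b) $Q=\{(x,y)\in\mathbb R^{n+1}:S(x)+|y|^p\le2Mn\}$, where $1\le p<\infty$ and $0\le\varphi\le M$ on $[-2,2]$.*

*Proof* Let $X_i$ and $Y_i$ take the values $-1,-\frac13,\frac13,1$ with probabilities $(\frac13,0,\frac12,\frac16)$ and $(\frac16,\frac12,0,\frac13)$, respectively. Their first two moments coincide, we can take $\alpha=\frac16$, and

$$\mathbf ES(Y)-\mathbf ES(X)=n\Delta\varphi/6.$$

Applying (7) to $S/M$, we get (a).

In case (b), put $B=2Mn$. The minimum of $pB^{1-1/p}y$ subject to $(x,y)\in Q$ equals $f(x)=G(S(x))$, where

$$G(s)=-pB(1-s/B)^{1/p}.$$

On $[0,B/2]$ we have $1\le G'\le2$. Hence $f/(2M)$ is $1$-Lipschitz in each variable on $[-2,2]^n$. For both random vectors, the variance of $S$ is at most $M^2n/4$, so $|\mathbf EG(S)-G(\mathbf ES)|\le M\sqrt n$. Thus, (7) yields

$$n|\Delta\varphi|/6-2M\sqrt n\le CM\kappa(Q)^{1/3}n^{2/3}.$$

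Since $\kappa(Q)\ge1$, the term $2M\sqrt n$ can be absorbed into the right-hand side. $\square$

## 3 Barriers for Nearly Quadratic Functions

We construct our barriers through their conjugates, which are defined on the half-space $\mathcal H=\{(g,t)\in\mathbb R^n\times\mathbb R:t>0\}$. In this section, $D^2$ and $D^3$ denote derivatives at $(g,t)$ along a direction $(\dot g,\dot t)$, and $a=\dot t/t$.

**Lemma 3.1** *Let $f:\mathbb R^n\to\mathbb R$ be convex with finite conjugate. Let $\Psi_0\in C^3(\mathcal H)$ satisfy*

$$\lim_{r\to\infty}\Psi_0(rg,rt)/r=tf^*(g/t),\qquad(g,t)\in\mathcal H. \tag{9}$$

*Let $\Lambda\ge1$ and $M\ge0$. Assume that for every point and direction there is a number $\omega\ge0$, vanishing exactly when the direction is proportional to $(g,t)$, such that*

$$\tfrac14\omega^2-\Lambda a^2\le D^2\Psi_0\le2\omega^2+\Lambda a^2,\qquad|D^3\Psi_0|\le M(\omega^2+\Lambda a^2)^{3/2}. \tag{10}$$

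*Then $\nu(\operatorname{epi}f)\le48(M+4)^2\Lambda$.*

*Proof* Put $\Psi=\Psi_0-2\Lambda\ln t$. By (10),

$$D^2\Psi\ge\tfrac14\omega^2+\Lambda a^2,\qquad|D^3\Psi|\le(M+4)(\omega^2+\Lambda a^2)^{3/2}\le8(M+4)(D^2\Psi)^{3/2}.$$

In particular, the Hessian of $\Psi$ is positive definite. The function $\Psi+\Lambda\ln t$ is convex, so it has an affine minorant. Hence $\Psi$ tends to infinity at the boundary of $\mathcal H$.

Thus, for $K=16(M+4)^2$, the function $\hat\Psi(g,t)=K\Psi(g/K,t/K)$ is self-concordant. So is

$$F(x,z)=\sup_{(g,t)\in\mathcal H}\,[\langle g,x\rangle-tz-\hat\Psi(g,t)].$$

If $(g,t)$ is the maximizer, then

$$\langle\nabla F,[\nabla^2F]^{-1}\nabla F\rangle=D^2\hat\Psi(g,t)[(g,t)]^2\le3K\Lambda,$$

since $\omega=0$ and $a=1$ for the radial direction. Hence $F$ is a $3K\Lambda$-self-concordant barrier.

It remains to identify its domain. The support function of the domain of a conjugate is the recession function of the original function [14, Theorem 13.3]. So, by (9), the supremum of $\langle g,x\rangle-tz$ over $\operatorname{dom}F$ equals $tf^*(g/t)$ for $t>0$, and it is infinite for $t<0$. The same is true for $\operatorname{epi}f$. Both support functions are closed and convex, so they coincide for $t=0$ too. Since $\operatorname{dom}F$ is open, it equals $\operatorname{int}\operatorname{epi}f$. $\square$

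Denote by $\mathcal F_n(\delta)$ the class of $1$-strongly convex functions on $\mathbb R^n$ with $(1+\delta)$-Lipschitz gradient.

**Theorem 3.1** *If $0<\delta\le1$ and $f\in\mathcal F_n(\delta)$, then $\nu(\operatorname{epi}f)\le C(1+n\delta^3)$.*

*Proof* We have $\frac1{1+\delta}I\preceq\nabla^2f^*\preceq I$ almost everywhere, and $f^*(y)=\frac12\|y\|^2+R(y)$ with $\delta$-Lipschitz $\nabla R$. Let $G$ be a standard Gaussian vector, and put $u(y,\sigma)=\mathbf ER(y+\sigma G)$ for $\sigma>0$. This function is smooth, and

$$|u-R(y)|\le\tfrac12\delta\sigma^2n,\qquad\|\nabla_yu-\nabla R(y)\|\le\delta\sigma\sqrt n,\qquad\|\nabla_y^2u\|\le\delta.$$

Gaussian integration by parts also gives $|D_y^3u[v]^3|\le(\delta/\sigma)\|v\|^3$.

To control the derivatives in $\sigma$, we average over scales. Fix a smooth probability density $\chi$ supported in $[1,2]$, and put

$$\bar u(y,\sigma)=\int u(y,\sigma\xi)\chi(\xi)\,d\xi.$$

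Integration by parts shows that

$$(\sigma\partial_\sigma)^k\bar u=\int u(y,\sigma\xi)\chi_k(\xi)\,d\xi,\qquad\chi_0=\chi,\quad\chi_{k+1}=-(\xi\chi_k)'.$$

For $k\ge1$ we have $\int\chi_k=0$, so we may subtract $R(y)$ from $u$ under the integral.

Define $H(y,\mu)=\frac12\|y\|^2+\bar u(y,\delta\sqrt\mu)$. For $t=1/\mu$ and $k=1,2,3$, the above estimates give

$$t\,|\mu^k\partial_\mu^kH|\le Cn\delta^3,\qquad t\,\|\mu^k\partial_\mu^k\nabla_yH\|\le C\delta^2\sqrt{nt},\qquad\|\mu\partial_\mu\nabla_y^2H\|\le C\delta,$$

$$\tfrac12I\preceq\nabla_y^2H\preceq I,\qquad t\,|D_y^3H[v]^3|\le t^{3/2}\|v\|^3.$$

Let $\Psi_0(g,t)=tH(g/t,1/t)$. Since $H(y,\mu)\to f^*(y)$ as $\mu\to0$, condition (9) holds. Put $y=g/t$, $v=(\dot g-ag)/t$, $w=(v,-a\mu)$ and $\omega=\sqrt t\,\|v\|$. Then

$$\Psi_0(g+s\dot g,t+s\dot t)=t(1+as)\,H\Big((y,\mu)+\frac s{1+as}\,w\Big).$$

Differentiating at $s=0$, we get

$$D^2\Psi_0=tD^2H[w]^2,\qquad D^3\Psi_0=tD^3H[w]^3-3a\,tD^2H[w]^2.$$

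Let $L=1+n\delta^3$, so that $\delta^2\sqrt n\le\sqrt L$. Expanding these forms, we see that $D^2\Psi_0$ differs from a number in $[\frac12\omega^2,\omega^2]$ by at most $C(\sqrt L\,\omega|a|+La^2)$, and that $|D^3\Psi_0|\le C(\omega+\sqrt L|a|)^3$. Hence (10) holds with $\Lambda=CL$ and $M=C$. $\square$

For separable functions, it suffices to be nearly quadratic on every interval, and the curvature may vary without bound. For a convex $\varphi:\mathbb R\to\mathbb R$ and $h>0$, put

$$d(s,h)=\varphi(s+h)-2\varphi(s)+\varphi(s-h)\ge0.$$

These differences satisfy

$$d(s,2h)=d(s-h,h)+2d(s,h)+d(s+h,h). \tag{11}$$

**Definition 3.1** With the convention $0/0=0$, the *quadratic defect* of $\varphi$ is

$$\delta(\varphi)=\sup_{s\in\mathbb R,\ h>0}\ \frac{|d(s+h,h)-d(s,h)|}{d(s+h,h)+d(s,h)}\in[0,1].$$

The defect vanishes exactly for polynomials of degree at most two. It is unchanged by an invertible affine substitution, multiplication by a positive number, or addition of an affine function.

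Consider the function

$$A(g,t)=\ln\int_{\mathbb R}e^{gx-t\varphi(x)}dx+\tfrac12\ln t,\qquad g\in\mathbb R,\ t>0.$$

The last term cancels the logarithmic term that the integral produces for a quadratic $\varphi$. This cancellation is responsible for the third power of $\delta$ below.

**Lemma 3.2** *There is an absolute constant $\delta_0>0$ with the following property. If $0<\delta=\delta(\varphi)\le\delta_0$, then $A$ is finite and smooth, and for every $(g,t)$ there is $\sigma>0$ such that, with $w=\sigma(\dot g-ag)$,*

$$|D^2A-w^2|\le C\delta(w^2+a^2),\qquad|D^3A+3aw^2|\le C\delta(|w|^3+|a|^3).$$

*Proof* Put $\vartheta=\frac{1+\delta}{1-\delta}$. We may assume that $\vartheta^2\le2$. Neighboring differences $d(s,h)$ and $d(s\pm h,h)$ are within a factor $\vartheta$ of each other. By (11), $d(0,2h)\ge3d(0,h)$. Since $\varphi$ is not affine, $d(\pm h,h)/h$ is unbounded as $h\to\infty$. So $\varphi$ grows superlinearly in both directions, and $A$ is finite and smooth.

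Let $x_0$ minimize $V(x)=t\varphi(x)-gx$. Choose $\sigma>0$ so that $v(s)=V(x_0+\sigma s)-V(x_0)$ satisfies $v(1)+v(-1)=1$. Let $q(s,h)$ be the second difference of $v$ divided by $h^2$. Then $q(0,1)=1$, and by (11) both $q(s\pm h,h)$ and $q(s,2h)$ are within a factor $\vartheta$ of $q(s,h)$.

For $k\ge0$, let $P_k$ be the quadratic polynomial interpolating $v$ at $0$ and $\pm2^k$. Its second derivative is $q(0,2^k)\le\vartheta^k$. Put $e=v-P_k$ and $I_k=[-2^k,2^k]$. If $s\in I_k$ is an odd multiple of $h=2^{k-j}$, $j\ge1$, then

$$e(s)=\tfrac12[e(s-h)+e(s+h)]-\tfrac12h^2[q(s,h)-q(0,2^k)].$$

By induction on $j$, the value $q(s,h)$ is within a factor $\vartheta^{2j}$ of $q(0,2^k)$. Summing over the levels and using continuity, we get

$$\max_{I_k}|v-P_k|\le(4\vartheta)^k\sum_{j\ge1}4^{-j}(\vartheta^{2j}-1)\le C\delta(4\vartheta)^k.$$

Hence the quadratic $P_k-P_{k-1}$ is bounded by $C\delta(4\vartheta)^k$ on $I_{k-1}$, and so by $C\delta4^K\vartheta^k$ on $I_K$ for $K\ge k$. Summation over $k\le K$ yields

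$$|v(s)-P_0(s)|\le C\delta(1+|s|^3),\qquad s\in\mathbb R.$$

Since $v\ge0$, we have $P_0(s)=\frac12s^2+\beta s$ with $|\beta|\le\frac12$. For small $\delta_0$, this gives $v(\pm3)\ge1$, and convexity implies $v(s)\ge|s|/3-1$. Therefore $u(s)=v(s-\beta)+\frac12\beta^2$ satisfies

$$|u(s)-\tfrac12s^2|\le C\delta(1+|s|^3),\qquad|e^{-u(s)}-e^{-s^2/2}|\le C\delta(1+|s|^3)e^{-|s|/3}.$$

Let $\xi$ have density proportional to $e^{-u}$, and let $\gamma$ be standard Gaussian. By these bounds, the joint moments of $(\xi,u(\xi))$ up to order three differ from those of $(\gamma,\frac12\gamma^2)$ by at most $C\delta$. The same is then true for the joint cumulants.

The second and third derivatives of the first term of $A$ are the corresponding cumulants of $w\xi-au(\xi)$. For $w\gamma-\frac a2\gamma^2$, these cumulants equal $w^2+\frac12a^2$ and $-3aw^2-a^3$. The term $\frac12\ln t$ contributes $-\frac12a^2$ and $a^3$, which proves the lemma. $\square$

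**Theorem 3.2** *Let $\varphi:\mathbb R\to\mathbb R$ be convex and $f(x)=\sum_{i=1}^n\varphi(x_i)$. Then $\nu(\operatorname{epi}f)\le C(1+n\,\delta(\varphi)^3)$.*

*Proof* Put $\delta=\delta(\varphi)$. If $\delta=0$, then $-\ln(z-f(x))$ is a $1$-self-concordant barrier. If $\delta$ exceeds a fixed positive constant, we use (3). For small $\delta>0$, put

$$\Psi_0(g,t)=\delta^2\sum_{i=1}^nA(g_i/\delta^2,\,t/\delta^2).$$

Condition (9) follows from Laplace's principle. Let $w_i$ be the numbers given by Lemma 3.2 for the individual terms, and put $\omega^2=\delta^2\sum_iw_i^2$. Since $\delta^3\sum_i|w_i|^3\le\omega^3$, we get

$$|D^2\Psi_0-\omega^2|\le C\delta\omega^2+Cn\delta^3a^2,\qquad|D^3\Psi_0|\le3|a|\omega^2+C\omega^3+Cn\delta^3|a|^3.$$

Thus, Lemma 3.1 applies with $\Lambda=1+Cn\delta^3$ and $M=C$. $\square$

## 4 Optimal Parameters for Structured Convex Functions

### 4.1 Separable and Average Functions

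**Theorem 4.1** *Let $\varphi:\mathbb R\to\mathbb R$ be convex, and let $Q$ be the epigraph of $\sum_{i=1}^n\varphi(x_i)$. Then*

$$\kappa(Q)\asymp\nu(Q)\asymp1+n\,\delta(\varphi)^3.$$

*Proof* By (3) and Theorem 3.2, it is enough to prove $\kappa(Q)\ge cn\delta^3$ for $\delta=\delta(\varphi)>0$. For a pair $(s,h)$, put

$$T=|d(s+h,h)-d(s,h)|,\qquad W=\sum_{k=-3}^4d(s+kh,h).$$

We claim that some pair satisfies $T\ge c\delta W>0$.

If $\delta\le\frac13$, neighboring differences are within a factor of two. Hence $W\le15[d(s,h)+d(s+h,h)]$, and the claim follows from Definition 3.1.

Let $\delta>\frac13$. Call a pair *steep* if one of $d(s,h)$, $d(s+h,h)$ is more than twice the other. Such pairs exist. Suppose that all of them satisfy $W>2^{15}T$.

Take a steep pair, and let $s_0\in\{s,s+h\}$ be the point with the smaller difference. Then $d(s_0,h)<T$, so $d(s_0,h/2)<T$ by (11). Some term of $W$ exceeds $2^{12}T$. Again by (11), there is a point $s_1$, at most nine steps of length $h/2$ from $s_0$, with $d(s_1,h/2)>2^{10}T$.

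So $d(\cdot,h/2)+T$ more than doubles at one of these steps. This step is a steep pair at scale $h/2$, within distance $5h$ of $s_0$, whose gap exceeds $T$. Repeating the argument, we get gaps larger than $T$ at arbitrarily small scales inside a bounded interval. This contradicts the continuity of $\varphi$ and proves the claim.

For the pair given by the claim, map $s-h,s,s+h,s+2h$ affinely to $-1,-\frac13,\frac13,1$. In the new variable, the slopes of $\varphi$ on $[-2,2]$ lie in an interval of length $\frac32W$. After subtraction of a linear function, Corollary 2.1(a) applies with $M=\frac32W$ and $|\Delta\varphi|=T$. $\square$

Consider the average function from [11, Sect. 4.3] with a common loss,

$$f(x)=\frac1m\sum_{i=1}^m\varphi(\langle a_i,x\rangle-b_i).$$

Its epigraph always has a barrier with parameter $C(1+m\,\delta(\varphi)^3)$. This order is optimal when the vectors $a_i$ are linearly independent.

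Every Lipschitz loss that is not affine has $\delta(\varphi)>\frac13$. Indeed, otherwise (11) would give $d(s,2h)\ge3d(s,h)$, whereas $d(s,h)=O(h)$. So, for independent $a_i$, the order $m$ in [11] cannot be improved by any proper set-limited function. This remains true if the hinge loss is replaced by $\mu\ln(1+e^{s/\mu})$, for any $\mu>0$.

### 4.2 Balls and Cones of $p$-Norms

**Theorem 4.2** *Let $1\le p<\infty$. Let $Q$ be either $\{x\in\mathbb R^n:\|x\|_p\le1\}$ or $\{(x,z)\in\mathbb R^{n+1}:\|x\|_p\le z\}$. Then, uniformly in $p$ and $n$,*

$$\kappa(Q)\asymp\nu(Q)\asymp1+n\,\Big|\frac1p-\frac12\Big|^3.$$

*Proof* The ball is a section of the cone, and a $\nu$-self-concordant barrier for the ball gives a $C\nu$-self-concordant barrier for the cone [12, Proposition 5.1.4]. So it suffices to consider the ball, and we may assume that $n\ge2$.

For the lower bound, we apply Corollary 2.1(b) in dimension $n-1$, with $M=60$.

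- For $1\le p\le3$, take $\varphi(s)=|(3s+1)/2|^p$. Then $|\Delta\varphi|=|2^p-4|\ge|p-2|$.
- For $p>3$, take $\varphi(s)=|1+s/p|^p$. Then $\varphi'''\ge\frac2{9e}$ on $[-1,1]$, so $\Delta\varphi\ge c$.

In both cases, the set in the corollary is an affine image of the ball.

By (3), the upper bound is needed only for $p$ close to $2$. The ball is a section of the epigraph of $\sum_i|x_i|^p$. So, by Theorem 3.2, it suffices to show that $\delta(|\cdot|^p)\le C|p-2|$. By homogeneity, we may take $h=1$.

For $|s|\le4$, differentiation in $p$ gives $|d(s,1)-2|\le C|p-2|$, which settles the case $|s|\le3$. For $|s|\ge3$, both $d(s,1)$ and $d(s+1,1)$ have the form $p(p-1)|\xi|^{p-2}$ with $\xi\in[s-1,s+2]$. Hence they are within a factor $4^{|p-2|}$ of each other. $\square$

### 4.3 Well-Conditioned Functions

**Theorem 4.3** *For $0<\delta\le1$,*

$$\sup_{f\in\mathcal F_n(\delta)}\kappa(\operatorname{epi}f)\asymp\sup_{f\in\mathcal F_n(\delta)}\nu(\operatorname{epi}f)\asymp1+n\delta^3.$$

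*The same holds for the suprema over all level sets $\{f\le b\}$ with $f\in\mathcal F_n(\delta)$ and $b>\min f$. Both lower bounds are achieved by a real-analytic function.*

*Proof* Level sets are sections of the epigraph, so Theorem 3.1 gives both upper bounds. For the lower bounds, we may assume that $n\ge2$. Take

$$\varphi(s)=\Big(1+\frac\delta2\Big)\frac{s^2}2+\frac\delta2(1+\sin s),\qquad f(x)=\sum_{i=1}^{n-1}\varphi(x_i)+\frac{x_n^2}2.$$

Then $f\in\mathcal F_n(\delta)$ and $|\Delta\varphi|=\delta\,|\sin1-3\sin\frac13|\ge c\delta$. By Corollary 2.1(b) with $p=2$ and $M=4$, the set $\{f\le8(n-1)\}$ has $\kappa\ge cn\delta^3$. Hence so does the epigraph. $\square$

### 4.4 Approximation of Norms

For fixed $p\ne2$, approximating the $\ell_p$-norm within a constant factor does not reduce the order of the parameter. To prove this, we repeat the argument of Sect. 2 on a sequence of scales.

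**Theorem 4.4** *Let $1\le p\le\infty$. If a norm $N$ on $\mathbb R^n$ has a $\kappa$-representation and $\|x\|_p\le N(x)\le D\|x\|_p$ for all $x$, then*

$$D\ge c\,(n/\kappa)^{|1/p-1/2|}. \tag{12}$$

*Conversely, for every integer $1\le k\le n$, there is such a norm with a $Ck$-representation and $D=\lceil n/k\rceil^{|1/p-1/2|}$.*

*Proof* For the converse, split the coordinates into $k$ blocks of size at most $\lceil n/k\rceil$. Take the $\ell_p$-norm of the vector of their Euclidean norms, and rescale it. This norm is represented by $k$ second-order cones and one cone of dimension $k+1$.

To prove (12), we use a convex function $\Phi$ on $\mathbb R^n$ that satisfies (2) and

$$\langle\nabla\Phi(x),h\rangle\le N(h),\qquad\langle\nabla\Phi(x),x\rangle\ge N(x)-\kappa. \tag{13}$$

The function $\Phi_1$ has these properties: in (6), take $x'=x+sh$ with $s\to\infty$, and then $x'=0$.

Such a function also exists for the dual norm, with $\kappa+1\le2\kappa$ in place of $\kappa$. Indeed, the set $Q\cap\{\langle\ell,y\rangle\le1\}$ projects onto the unit ball of $N$. It is bounded, since a recession direction must have the form $(0,d)$ with $\langle\ell,d\rangle\le0$. On its interior, $F_1=F-\ln(1-\langle\ell,y\rangle)$ is proper $(\kappa+1)$-set-limited. The gradient of $g\mapsto F_1^*(g,0)$ lies in the unit ball of $N$, which is the first inequality in (13) for the dual norm. The second one follows from (1).

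Property (13) is preserved when the norm and the argument of $\Phi$ are rescaled together. So it suffices to derive (12) from (13) for $1\le p\le2$. We may assume that $\kappa\le n$ and

$$\varepsilon:=D(\kappa/n)^{1/p-1/2}\le10^{-3}.$$

For a symmetric random vector $Z$, put $\mathcal U(Z)=\mathbf E\Phi(Z)-\Phi(0)$. By convexity and (13), we have $\Phi(x)-\Phi(x/2)\ge\frac12N(x)-\kappa$ and $\mathbf E\Phi(Z/2)\ge\Phi(0)$. Therefore

$$\tfrac12\mathbf EN(Z)-\kappa\le\mathcal U(Z)\le\mathbf EN(Z). \tag{14}$$

Choose $J\ge0$ with $4^J\le n/\kappa<4^{J+1}$. Put $\pi_j=4^{-j}$ and $h_j=2^{j+2}\kappa n^{-1/p}$. Let $X^j$ have independent coordinates, equal to each of $\pm h_j$ with probability $\pi_j/2$ and to zero otherwise. By (14) and Jensen's inequality,

$$\mathcal U(X^0)\ge\kappa,\qquad\mathcal U(X^J)\le Dh_J(\pi_Jn)^{1/p}\le8\kappa\varepsilon. \tag{15}$$

Fix $j<J$, and put $h=h_j$ and $\eta=(\varepsilon2^{j-J})^{1/3}\le\frac1{10}$. Let $Z$ interpolate between $X^j$ and $X^{j+1}$ as in the proof of Theorem 2.1, and define $\psi_i$ in the same way. Put

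$$A_i=\frac{\psi_i(h)+\psi_i(-h)-2\psi_i(0)}2,\qquad B_i=\frac{\psi_i(2h)+\psi_i(-2h)-2\psi_i(0)}8.$$

Both quantities are nonnegative, and

$$\frac d{d\lambda}\,\mathcal U(Z)=\pi_j\,\mathbf E\sum_{i=1}^n(B_i-A_i).$$

If $A_i\le\eta^2$, then $B_i\ge(1-16\eta)A_i$. Indeed, for $r=h\psi_i''(0)^{1/2}$, inequality (4) gives $A_i\ge\frac12r^2/(1+r)^2$, so $r\le2\eta$. Using (4) again, we get

$$B_i\ge\Big(\frac{1-2r}{1+2r}\Big)^2A_i\ge(1-8r)A_i.$$

Let us bound the remaining terms. By convexity, the expectation of $Z_i\partial_i\Phi(Z)$, conditional on the other coordinates, is at least $\frac12\pi_jA_i$. Let $I$ be a random set such that each event $\{i\in I\}$ is determined by the coordinates other than $Z_i$. Denote by $Z_I$ the vector $Z$ with the coordinates outside $I$ set to zero. By (13),

$$\pi_j\,\mathbf E\sum_{i\in I}A_i\le2\,\mathbf EN(Z_I). \tag{16}$$

Assume that $\mathcal U(Z)\le\kappa$. Taking all indices in (16) and using (14), we get $\pi_j\mathbf E\sum_iA_i\le8\kappa$. Hence, for $I=\{i:A_i>\eta^2\}$, the expected number of nonzero coordinates of $Z_I$ is at most $\pi_j\mathbf E|I|\le8\kappa/\eta^2$. Each of them is at most $2h$ in absolute value. By (16) and Jensen's inequality,

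$$\pi_j\,\mathbf E\sum_{i\in I}A_i\le4Dh\Big(\frac{8\kappa}{\eta^2}\Big)^{1/p}\le\frac{128\,\kappa\,\varepsilon\,2^{j-J}}{\eta^2}=128\kappa\eta.$$

The indices outside $I$ cause a loss of at most $16\eta\cdot8\kappa$. Thus, $\frac d{d\lambda}\mathcal U(Z)\ge-256\kappa\eta$ whenever $\mathcal U(Z)\le\kappa$.

Join the $J$ interpolations into one path, and integrate this inequality from the last moment at which $\mathcal U\ge\kappa$. In view of (15),

$$8\kappa\varepsilon\ge\mathcal U(X^J)\ge\kappa-256\kappa\sum_{j<J}(\varepsilon2^{j-J})^{1/3}\ge\kappa\,(1-1000\,\varepsilon^{1/3}).$$

Hence $\varepsilon\ge c$, which is (12). $\square$

A strictly feasible linear matrix inequality of order $k$ has the $k$-self-concordant barrier $-\ln\det$, and each second-order cone has a barrier with parameter two. So, for fixed $p\ne2$ and fixed $D$, a strictly feasible semidefinite representation of $N$ in the sense of Definition 2.1 needs total matrix order $\Omega(n)$. Likewise, a strictly feasible representation by second-order cones needs $\Omega(n)$ cones, whatever their dimensions.
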